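\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\II}{\mathbb{I}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[Asymmetry forced by tau and rho]{Asymmetry of copulas forced by Kendall's tau and Spearman's rho}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neither Kendall's tau nor Spearman's rho can force a copula to be asymmetric, but the two together can. For every $\tau\geqslant0$ and every $m$ below an absolute constant, which we do not compute, we find the least Spearman's rho of a copula with Kendall's tau $\tau$ and non-exchangeability at most $m$. The same formula holds for radial asymmetry. We also determine, for all values of tau, the exact $\tau$-$\rho$ region of radially symmetric copulas. Both of its boundary curves differ from those of the region of all copulas on infinitely many intervals.
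\end{abstract}

\keywords{Copula; non-exchangeability; radial asymmetry; Kendall's tau; Spearman's rho; exact region}
\subjclass[2020]{Primary: 62H05; Secondary: 62H20, 60E15, 05C35}

\maketitle

\section{Introduction}

A copula is a distribution function on the unit square with uniform margins. It carries all the rank information about a pair of continuous random variables. Anyone who fits a copula has to decide whether the model should be exchangeable or radially symmetric, and usually has estimates of Kendall's tau and Spearman's rho at hand. We ask when these two numbers contradict the symmetry, and by how much.

We write $\II=[0,1]$, and $M$ and $W$ for the upper and the lower Fr\'echet-Hoeffding bound. The transpose of a copula $C$ is $C^t(u,v)=C(v,u)$, and its survival copula is $\widehat C(u,v)=u+v-1+C(1-u,1-v)$. The \emph{non-exchangeability} \cite{DKSU} and the \emph{radial asymmetry} \cite{DDU} of $C$ are
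\[
\mu_\infty(C)=\max_{\II^2}|C-C^t|\quad\text{and}\quad\nu_\infty(C)=\max_{\II^2}|C-\widehat C|.
\]

Klement and Mesiar \cite{KM} and Nelsen \cite{N} showed that $\mu_\infty\leqslant\frac13$. Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc and Omladi\v{c} \cite{KKMO} found the range of $\mu_\infty$ when any one of five measures of concordance is given, and later compared $\mu_\infty$ with $\nu_\infty$ \cite{KKMO2}. In each of the five cases of \cite{KKMO} the range starts at zero. So a single coefficient limits the asymmetry, but never forces any.

The relation between $\tau$ and $\rho$ has a longer history. Daniels \cite{Dan} proved that $|3\tau-2\rho|\leqslant1$, and Durbin and Stuart \cite{DS} added a pair of quadratic inequalities. Schreyer, Paulin and Trutschnig \cite{SPT} found the exact region
\begin{equation}\label{eq:SPT}
\Phi(\tau)\leqslant\rho\leqslant-\Phi(-\tau)
\end{equation}
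and raised the question for subclasses of copulas. Their function $\Phi$, recalled in Section 3, equals Daniels' bound $\frac12(3\tau-1)$ for $\tau\geqslant0$. Many other exact regions are now known; see \cite{AR,ARS,FT} for recent ones. Symmetry need not change such a region. For instance, every point of the region of Blomqvist's beta, Spearman's footrule and Kendall's tau is attained by a copula with both symmetries \cite[Remark 4.1]{FT}.

Our first main result, Theorem \ref{th:asym}, is a sharp form of Daniels' inequality which takes asymmetry into account. There is a constant $m_0>0$ such that for $m\leqslant m_0$ and $\tau\geqslant0$ the least Spearman's rho of a copula with Kendall's tau $\tau$ and $\mu_\infty\leqslant m$ is
\[
\frac{3\tau-1}2+\frac32\max\Bigl\{0,\min\bigl\{(\sigma^2-m^2)(1-\sigma),\ (1-\tau)(1-\sqrt{1-\tau+m^2})\bigr\}\Bigr\},
\]
where $3\sigma=2-\sqrt{1+3\tau-3m^2}$. The same is true for $\nu_\infty$. The constant $m_0$ comes from a compactness argument and is not explicit. Some restriction on $m$ is necessary (Example \ref{ex}).

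Our second main result, Theorem \ref{th:radial}, has no restrictions. It gives the exact $\tau$-$\rho$ region of radially symmetric copulas in closed form.

The proofs treat concordance as adjacency in a graph. We use theorems of Razborov \cite{Raz} and of Ahlswede and Katona \cite{AK}, and Goodman's count of monochromatic triangles \cite{Goo}. The triple count $y$ below is the one behind Daniels' inequality, and it is central in \cite{SPT}. Replacing a vertex of an extremal graph by a copy of another goes back to Zykov \cite{Zyk}, and Lemma \ref{lem:var} is modelled on the variational argument of \cite{Raz}. Growing a cluster from the neighborhood of one vertex is an idea from correlation clustering \cite{BBC}.

Section 2 expresses $\tau$ and $\rho$ through pairs and triples of points. Section 3 introduces the extremal copulas, and Section 4 the graphs. Section 5 treats symmetric copulas with $\tau\geqslant0$, which both main results need. These are proved in Sections 6 and 7. Section 8 lists what remains open.

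\section{Preliminaries on Kendall's tau and Spearman's rho}

We refer to \cite[Ch.~5]{Nels} for the basic facts. In particular, $\tau$ and $\rho$ are continuous under uniform convergence, and $\rho$ is affine in $C$. We use the coordinates
\begin{equation}\label{eq:coord}
\begin{gathered}
e=\frac{1+\tau}2,\qquad f=\frac{1+\rho}2,\\
x=1-e,\qquad y=2f-3e+1=\rho-\frac{3\tau-1}2 .
\end{gathered}
\end{equation}

Draw three independent points $(U_i,V_i)$ from $C$. Then $e$ is the probability that the first two are concordant. Next, $\rho$ is the mean of $3\sgn(U_1-U_2)\sgn(V_1-V_3)$. The average of this quantity over the six numberings of the points is $1$ for the rank patterns $123$, $132$, $213$, and $-1$ for the other three. So $f$ is the probability that at least two of the three pairs are concordant. It follows that $y$ is the probability that the number of concordant pairs is $0$ or $2$. Daniels' lower bound says that $y\geqslant0$.

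For $p,q\in\II^2$ let $\varepsilon(p,q)$ be $1$ if $p$ is northwest of $q$, $-1$ if $p$ is southeast of $q$, and $0$ otherwise. For $p=(u,v)$ put $\ell(p)=v-u$. The margins are uniform and $\rho=1-6\int\ell^2\,dC$. With all integrals taken with respect to $C$, this gives
\begin{equation}\label{eq:ell}
\ell(p)=\int\varepsilon(p,\cdot),\qquad x=\iint|\varepsilon|,\qquad y=3x-6\int\ell^2 .
\end{equation}

Finally, $C^t$ and $\widehat C$ agree on the opposite diagonal. Hence
\begin{equation}\label{eq:c}
c(C):=\bigl|C(\tfrac13,\tfrac23)-C(\tfrac23,\tfrac13)\bigr|\leqslant\min\{\mu_\infty(C),\nu_\infty(C)\}.
\end{equation}

\section{Extremal copulas}

Let $a_1,\dots,a_n\geqslant0$ have sum $1$. Place squares with these sides along the opposite diagonal, starting at the corner $(0,1)$. The shuffle of $M$ supported by their increasing diagonals is denoted by $S(a_1,\dots,a_n)$. It has $e=\sum a_i^2$ and $f=\sum a_i^3$. Its transpose and its survival copula both equal $S(a_n,\dots,a_1)$, so it has both symmetries when the sequence is a palindrome.

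For $a+b\leqslant1$ let $R(a,b)$ be the ordinal sum which has a copy of $S(\frac a{a+b},\frac b{a+b})$ in the central square of side $a+b$ and equals $M$ elsewhere. Its transpose and its survival copula both equal $R(b,a)$.

\begin{lemma}\label{lem:SR}
Let $\sigma=a+b\leqslant1$. The copulas $S(a,1-\sigma,b)$ and $R(a,b)$ both have $y=6ab(1-\sigma)$ and $\mu_\infty=\nu_\infty\leqslant|a-b|$. The first has $x=2\sigma(1-\sigma)+2ab$, and the second has $x=2ab$.
\end{lemma}

\begin{proof}
The values of $x$ and $y$ follow by counting pairs and triples. If $B$ is the set of partial sums of $a_1,\dots,a_n$, including $0$, then
\[
\bigl(S(a_1,\dots,a_n)-W\bigr)(u,1-w)=\max\Bigl\{0,\ \operatorname{dist}\bigl(\tfrac{u+w}2,B\bigr)-\tfrac{|u-w|}2\Bigr\}.
\]
Interchanging $a$ and $b$ moves each point of $B$ by at most $|a-b|$. This proves the bound on the asymmetry for $S$ and, after scaling, for $R$.
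\end{proof}

Put $|a-b|=m$ and express $y$ by $x$. For $0\leqslant x\leqslant\frac12$ and $0\leqslant m\leqslant\frac13$ this leads to the functions
\begin{align*}
Y^S_m(x)&=\tfrac32(\sigma^2-m^2)(1-\sigma),\quad\text{where }3\sigma=2-\sqrt{4-6x-3m^2},\\
Y^R_m(x)&=3x\bigl(1-\sqrt{2x+m^2}\bigr),\\
Y_m(x)&=\min\{Y_m^S(x),Y_m^R(x)\}.
\end{align*}
Here $0\leqslant\sigma<0.4$, and
\[
\frac{\partial Y^S_m}{\partial x}=\frac32\sigma+\frac{3m^2}{2(2-3\sigma)},\qquad
\frac{\partial Y^S_m}{\partial(m^2)}=\frac12\frac{\partial Y^S_m}{\partial x}-\frac32(1-\sigma)<0 .
\]
So $Y_m$ is nonincreasing in $m$.

The function $Y_0^S$ is increasing and convex, with slopes in $[0,\frac12]$. The function $Y_0^R$ is strictly concave and decreases for $x\geqslant\frac29$. Both vanish at $0$. The difference $Y_0^R-Y^S_0$ is positive at $\sigma=0.276$ and negative at $\sigma=0.277$, where $Y_0^S<0.0833$. Hence there is a point $x_*$ such that $Y_0=Y_0^S$ on $[0,x_*]$ and $Y_0=Y_0^R$ on $[x_*,\frac12]$, and
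\begin{equation}\label{eq:star}
Y_0<\tfrac1{12},\qquad\sqrt{2x_*}>0.935 .
\end{equation}
The corresponding value of Kendall's tau is $\tau_*\approx0.1224$.

For negative tau we need more squares. Let $j,l\geqslant1$, $n=j+l$ and $\frac1n\leqslant e\leqslant\frac1j$. There are unique $r\geqslant s\geqslant0$ with $jr+ls=1$ and $jr^2+ls^2=e$. We put
\begin{equation}\label{eq:Fjl}
F_{j,l}(e)=jr^3+ls^3=\frac{3ne-2}{n^2}-\frac{j-l}{n^2\sqrt{jl}}\,(ne-1)^{3/2}.
\end{equation}
Then $F_{j,l}'=\frac32(r+s)$, and $F_{j,l}(e)\geqslant e^2$ with equality at both ends. The function in \eqref{eq:SPT} is $\Phi(\tau)=2F_{j,1}(e)-1$ for $\frac1{j+1}\leqslant e\leqslant\frac1j$. Write $J_k=[\frac1{2k},\frac1{2k-1}]$, and define $F(0)=0$ and
\begin{equation}\label{eq:F}
F(e)=\begin{cases}
\frac12\bigl(3e-1+Y_0(1-e)\bigr);& e\in J_1,\\[1mm]
F_{2k,1}(e);&\frac1{2k+1}\leqslant e\leqslant\frac1{2k},\ k\geqslant1,\\[1mm]
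\min\{F_{2k-2,2}(e),F_{2k-1,2}(e)\};& e\in J_k,\ k\geqslant2 .
\end{cases}
\end{equation}
This function is continuous and increasing, $F(e)\leqslant e$, and $F(\frac1n)=\frac1{n^2}$. Each point of its graph is attained by $W$, by some $R(s,s)$, or by the shuffle $S$ of a palindrome. All these copulas have both symmetries.

\begin{lemma}\label{lem:F}
Let $k\geqslant2$. On $J_k$ we have $F(e)\leqslant\frac{13}{12}e^2$, and $\frac1{2k-1}\leqslant\frac23F'\leqslant\frac1k$ wherever $F'$ exists. On $J_2$ we have $F(e)=\frac34e-\frac18$ for $e\leqslant\frac{11}{40}$, and $F'\leqslant\frac35$ for $e>\frac{11}{40}$.
\end{lemma}

\begin{proof}
Let $l=2$, $j\geqslant2$ and $u=s/r$. Then
\[
r+s=\frac{1+u}{j+2u}\in\Bigl[\frac1j,\frac2{j+2}\Bigr],\qquad
\frac{F_{j,2}(e)}{e^2}-1=\frac{2ju(1-u)^2}{(j+2u^2)^2}.
\]
The first formula gives the bounds on $F'$. The second expression is at most $\frac8{27j}$, which is less than $\frac1{12}$ for $j\geqslant4$. This settles $k\geqslant3$.

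On $J_2$ we have $F_{2,2}(e)=\frac34e-\frac18$ and $F_{3,2}'\leqslant\frac35$. The two functions agree at $e=\frac{11}{40}$, where $F_{3,2}$ has $u=\frac16$. To the left of this point $F/e^2-1$ is increasing, so it is at most $\frac9{121}$. To the right we have $u\leqslant\frac16$, so it is at most $\frac23\cdot\frac{25}{216}$. Both numbers are less than $\frac1{12}$.
\end{proof}

The next lemma says that adding two equal squares in the corners does not take an extremal copula below the graph of $F$.

\begin{lemma}\label{lem:closure}
Let $0\leqslant a\leqslant\frac13$, $b=1-2a$ and $e_1\in\II$. If $e=2a^2+b^2e_1$ is an interior point of $J_k$ for some $k\geqslant2$, then $2a^3+b^3F(e_1)\geqslant F(e)$.
\end{lemma}

\begin{proof}
By continuity we may assume that $e_1>0$. Suppose first that $F(e_1)$ is attained by a palindrome. Then the left side is $\sum a_i^3$ for a palindrome with $\sum a_i=1$ and $\sum a_i^2=e$. Minimize $\sum a_i^3$ over all such palindromes of the same length. There is one variable for each pair of mirror entries, and one for the middle entry if it exists.

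The positive entries of a minimizer are not all equal, since $1/e$ is not an integer. So Lagrange's rule applies. It shows that they take exactly two values $r>s$, and that the Lagrangian is $\sum(a_i^3-\frac32(r+s)a_i^2+3rsa_i)$. Its summand has a negative second derivative at $s$. If two variables were equal to $s$, then changing only these two and keeping $\sum a_i$ fixed would give a tangent direction with negative second variation. Hence only one variable equals $s$.

Thus the minimizer has $j$ entries $r$ and $l$ entries $s$, where either $l=2$, or $l=1$ and $j$ is even. We have $j<1/e<j+l$ and $2k-1<1/e<2k$. This forces $l=2$ and $j\in\{2k-2,2k-1\}$, so the minimum is at least $F(e)$.

In the remaining case $\frac12\leqslant e_1\leqslant1-x_*$ and $F(e_1)=1-\frac34\beta^3$, where $\beta=\sqrt{2-2e_1}>0.9$. Since $e\geqslant2a^2+\frac12b^2\geqslant\frac14$, we have $k=2$. Fix $a$, and let $e_1$ grow from $\frac12$ to its given value. At the start the left side equals $F_{2,2}(e)\geqslant F(e)$. Its derivative with respect to $e$ is $\frac94b\beta$. For $e\leqslant\frac{11}{40}$ this exceeds $\frac34$, because
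\[
(b\beta)^2=2b^2+(1-b)^2-2e\geqslant\tfrac23-2e>\tfrac19 .
\]
For larger $e$ it exceeds $\frac35$, because $b\geqslant\frac13$. By Lemma \ref{lem:F} the left side grows faster than $F$.
\end{proof}

\section{Concordance graphs}

By a \emph{graph} we mean a measurable, symmetric and reflexive relation $\sim$ on a probability space. Null sets are ignored. The measure of a set $A$ is $|A|$, the neighborhood of a vertex $p$ is $N_p$, and $d(p)=|N_p|$. We write $\cut(A)$ for the probability that two independent vertices satisfy $p\in A$, $q\notin A$ and $p\sim q$. Let $\kappa(p,q)=1$ if $p\sim q$ and $\kappa(p,q)=-1$ otherwise. We also regard $\kappa$ as an integral operator, and put $Q(g)=\langle g,\kappa g\rangle$ and $Q(A)=Q(1_A)$.

The graph of a copula $C$ is the space $(\II^2,C)$ in which concordant points are adjacent. For any graph we define $e,f,x,y$ as the probabilities described in Section 2, so that $x=1-e$ and $y=2f-3e+1$. Let $f(p)$ and $y(p)$ be the corresponding conditional probabilities, given that the first vertex of the triple is $p$. Then
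\begin{equation}\label{eq:fp}
f(p)=d(p)^2+2\cut(N_p),\qquad y(p)=2f(p)-2d(p)-e+1 .
\end{equation}
In particular $f\geqslant e^2$.

We quote two theorems in this language. Razborov's theorem \cite{Raz}, applied to the complement, says the following. If $\frac1{j+1}\leqslant e\leqslant\frac1j$, then a triple with no edge is at least as likely as in the disjoint union of $j$ cliques of size $r$ and one of size $s\leqslant r$ having the same $e$. In that union no triple has exactly two edges. Comparing the values of $y$ we get
\begin{equation}\label{eq:Raz}
f\geqslant F_{j,1}(e)\quad\text{for }\tfrac1{j+1}\leqslant e\leqslant\tfrac1j .
\end{equation}
The limit form of the theorem of Ahlswede and Katona \cite{AK} says that a symmetric relation with degree function $t$ and density $\theta=\int t$ satisfies
\begin{equation}\label{eq:AK}
\int t^2\leqslant\theta^{3/2}\quad\text{if }\theta\geqslant\tfrac12 .
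\end{equation}

A \emph{mirror graph} is a graph with an involution $p\mapsto p'$ that preserves the measure and the adjacency. A set is \emph{invariant} if $A'=A$. Put
\[
\kappa_\pm(p,q)=\tfrac12\bigl(\kappa(p,q)\pm\kappa(p,q')\bigr).
\]
One of these two numbers is $0$ and the other is $\pm1$. We call the pair $(p,q)$ \emph{double} if $\kappa_+=1$, and \emph{simple} if $\kappa_+=0$. From now on $t$ and $\theta$ are the degree function and the density of the simple pairs. We need two types of mirror graphs.

\begin{description}
\item[Interval type] There are closed intervals $I_p=I_{p'}$ such that $(p,q)$ is double exactly when $I_p\cap I_q=\emptyset$.
\item[Radial type] There are heights $\chi(p)=\chi(p')\in\mathbb R$ and signs $\zeta(p)=\zeta(p')=\pm1$ such that $\kappa_+(p,q)\in\{0,\zeta(p)\}$ whenever $\chi(p)\geqslant\chi(q)$.
\end{description}

The graph of an exchangeable copula is of interval type. Take $(u,v)'=(v,u)$, and let $I_p$ be the interval between the two coordinates of $p$. The graph of a radially symmetric copula is of radial type. In coordinates centered at $(\frac12,\frac12)$ take $p'=-p$, $\chi=|u|$ and $\zeta=\sgn(uv)$. Indeed, for $p=(u,v)$ and $q=(u_1,v_1)$ with $|u|>|u_1|$ we have
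\[
2\kappa_+(p,q)=\sgn(u)\bigl(\sgn(v-v_1)+\sgn(v+v_1)\bigr)\in\{0,2\sgn(uv)\}.
\]

A \emph{finite} mirror graph will always have the uniform measure and satisfy $p\not\sim p'$. Its type is preserved if we delete a pair $\{p,p'\}$. It is also preserved if we add a copy of a pair, with the same neighborhoods and the same interval, or height and sign. By copying, its values $e,f,\theta$ can be approximated by those of graphs with $2n$ vertices, for all large $n$.

A mirror graph of either type on a nonatomic space is also approximated by finite ones of its type. Sample $n$ vertices, add their mirror images, and declare $p\not\sim p'$. The values $e,f,\theta$ converge by the law of large numbers.

\begin{lemma}\label{lem:var}
Let $H$ be continuously differentiable. For large $n$ let $G_n$ be a finite mirror graph of a fixed type with $2n$ vertices. Suppose that $H(e)-f$ cannot be increased within this type by replacing one pair $\{p,p'\}$. Put $h=\frac13H'(e)$ and
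\begin{equation}\label{eq:phi}
\varphi(A)=(|A|-h)^2+2\cut(A)=h^2+2\langle1_A,d-h\rangle-Q(A).
\end{equation}
Then, uniformly in $p$ and $A$ as $n\to\infty$:
\begin{description}
\item[(a)] $\varphi(N_p)=f-2he+h^2+o(1)$;
\item[(b)] for the radial type, $\varphi(A)\geqslant\varphi(N_p)-o(1)$ whenever $A\cap A'=\emptyset$.
\end{description}
\end{lemma}

\begin{proof}
Replace $p,p'$ by two vertices whose neighbors among the other vertices are given by $A$ and $A'$. By \eqref{eq:fp}, and up to $O(n^{-2})$, this adds $\frac2n(|A|-d(p))$ to $e$ and $\frac3n(|A|^2+2\cut(A)-f(p))$ to $f$. So $\varphi(A)\geqslant\varphi(N_p)-o(1)$ whenever the replacement preserves the type.

The choice $A=N_q$ does so. Hence $\varphi(N_p)$ is within $o(1)$ of its mean, which is (a). If $A\cap A'=\emptyset$, the new vertices lie in no double pair. Giving them the greatest height and the sign $-1$ proves (b).
\end{proof}

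\section{Symmetric copulas with nonnegative Kendall's tau}

In this section we extend $Y_0^S$ by $0$ for $x<0$ and by $Y_0^S(\frac12)=\frac19$ for $x>\frac12$.

\begin{lemma}\label{lem:sparse}
Consider a mirror graph of either type with $\theta\leqslant\frac34$ and $y<\frac1{12}$. Suppose that for some $\gamma\in[0,0.28]$ with $1.58\gamma\leqslant x$ every vertex satisfies
\begin{equation}\label{eq:vertex}
y(p)\leqslant y+\gamma\bigl(1-d(p)-x\bigr)+0.005 .
\end{equation}
Then $y\geqslant Y_0^S(x)$. If equality holds, the graph is a disjoint union of cliques of sizes $s,s,1-2s$ with $s<\frac16$.
\end{lemma}

\begin{proof}
\emph{Step 1: an invariant partition.} The form $Q$ is weakly continuous, so it attains its maximum over the functions with $|g|\leqslant1$. Fix a maximizer $g$. The mean of $Q(\kappa(p,\cdot))=1-2y(p)$ is $1-2y$, so $Q(g)\geqslant1-2y>\frac56$. The kernels $\kappa(q,z)$ and $\kappa(p,q)\kappa(p,z)$ differ on a set of measure $y(p)$. Therefore
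\begin{equation}\label{eq:g}
(\kappa g)(p)^2\geqslant Q(g)-2y(p).
\end{equation}
Since $\gamma(1-1.58\gamma)<0.16$, condition \eqref{eq:vertex} gives $y(p)<\frac14$. Hence $|\kappa g|>\frac12$, and maximality forces $g=\sgn(\kappa g)$.

Call a pair an \emph{error} if $\kappa(p,q)\neq g(p)g(q)$. Let $\delta(p)$ be the measure of the errors at $p$, and let $\bar\delta=\int\delta$. We have just shown that $\delta(p)<\frac14$. A triple with exactly one error is counted by $y$. So $y\geqslant\frac32\bar\delta$, and $\bar\delta<\frac1{18}$.

Put $g'(p)=g(p')$. The function $\kappa(p,\cdot)$ differs from each of $g(p)g$ and $g'(p)g'$ on a set of measure less than $\frac14$. Thus $g(p)g'(p)\langle g,g'\rangle>0$ for all $p$, so $g'=\pm g$. If $g'=-g$, then $Q(g)=\langle g,\kappa_-g\rangle\leqslant\theta<\frac56$, which is false. So the two level sets $A$ and $B$ of $g$ are invariant. Let $|B|=\beta\geqslant\frac12$ and $|A|=\sigma$.

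\emph{Step 2: $\delta(p)<\beta/4$ for all $p$.} Inequality \eqref{eq:g} reads $2\delta(1-\delta)\leqslant\bar\delta+y(p)$, where $\delta=\delta(p)$. As $1-d(p)\leqslant\beta+\delta$, condition \eqref{eq:vertex} gives
\[
2\delta(1-\delta)-\gamma(\beta+\delta-1.58\gamma)<0.144 .
\]
The left side increases with $\delta\in[0,\frac14]$. At $\delta=\beta/4$ it equals
\[
\tfrac12\beta-\tfrac18\beta^2-\gamma\bigl(\tfrac54\beta-1.58\gamma\bigr).
\]
This is concave in $\beta$. For $\gamma\in[0,0.28]$ it exceeds $0.156$ at $\beta=\frac12$ and $0.148$ at $\beta=1$. The claim follows.

\emph{Step 3: $A$ contains no double pairs.} Suppose that $(z,z_1)$ is one. We find an invariant set $B_0\subseteq B$ without double pairs such that $|B_0|>\beta/2$.

For the interval type, let $B_0$ consist of the vertices of $B$ whose intervals meet both $I_z$ and $I_{z_1}$. These intervals have a common point. Every other vertex of $B$ is adjacent to $z$ or to $z_1$, so $|B\setminus B_0|\leqslant\delta(z)+\delta(z_1)$. For the radial type, let $\chi(z)\geqslant\chi(z_1)$, so that $\zeta(z)=1$, and let $B_0=\{q\in B:\zeta(q)=-1\}$. On $B\setminus B_0$ we have $\kappa_+(z,\cdot)\geqslant0$, so $|B\setminus B_0|\leqslant2\delta(z)$.

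In both cases Step 2 gives $|B_0|>\beta/2$. But a vertex of $B_0$ is adjacent to at most half of $B_0$. It then has $\delta>\beta/4$, contrary to Step 2.

So at least half of the pairs in $A$ are errors. Hence $\sigma^2/2\leqslant\bar\delta$, and $\sigma<\frac13$.

\emph{Step 4: comparison with three cliques.} Let $\lambda\in[0,\frac12]$ and $\alpha=1-\frac\lambda3$. Up to an additive constant, $y-\lambda x$ is twice $L=f-\frac32\alpha e$. Let $a(p)$ be the measure of the neighbors of $p$ in the other part. For $q\in B$ let $n(q)=|B\setminus N_q|$.

Delete all edges between $A$ and $B$, make $B$ a clique, and mark the new values by the index $1$. Then $e-e_1=2\int_Aa-\int_Bn$. Counting the triples with three, two and one vertices in $B$, in this order, gives
\[
\tfrac13(f-f_1)\geqslant-\int_Bn^2+\Bigl(\int_Aa(2\beta-a)-2\int_Bna\Bigr)+\int_Ba^2 .
\]
For the middle term, fix $z\in A$. The pairs in $N_z\cap B$ contribute $a(z)^2$. The edges from $N_z\cap B$ to $B\setminus N_z$ contribute twice their measure, and this measure is at least $a(z)(\beta-a(z))-\int_{N_z\cap B}n$. We conclude that
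\[
\tfrac13(L-L_1)\geqslant\int_Aa(2\beta-a-\alpha)+\int_B\Bigl(\frac\alpha2n-n^2-2na+a^2\Bigr).
\]
Here $2\beta-a-\alpha\geqslant\frac1{12}$. On $B$ we have $n+a\leqslant\frac14$, so $n^2+2na-a^2\leqslant\frac38n$. (Bound it by $n(n+2a)$ if $a\leqslant n$, and by $2n^2$ otherwise.) Since $\frac\alpha2>\frac38$, we get $L\geqslant L_1$, with equality only if nothing was changed.

Let $e_A,f_A,y_A$ be the contributions of the pairs and triples inside $A$. Then $y_A=2f_A-3\sigma e_A+\sigma^3$, so the contribution of $A$ to $L_1$ is
\[
\tfrac12y_A-\tfrac12\sigma^3-\tfrac32(\alpha-\sigma)e_A .
\]
We have $y_A\geqslant0$, and $e_A\leqslant\sigma^2/2$ by Step 3. If $y_A=0$, then $\kappa(q,z)=\kappa(p,q)\kappa(p,z)$ on $A$, so $A$ is a disjoint union of at most two cliques. Thus both bounds are attained exactly when $A$ consists of two equal cliques.

Let $(x_0,y_0)$ belong to the union of cliques of sizes $\frac\sigma2,\frac\sigma2,\beta$, so that $y_0=Y_0^S(x_0)$. We have proved that $y-y_0\geqslant\lambda(x-x_0)$ for all $\lambda\in[0,\frac12]$, with equality only for that graph. All slopes of $Y_0^S$ lie in $[0,\frac12]$, and the lemma follows.
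\end{proof}

\begin{proposition}\label{prop:base}
The inequality $y\geqslant Y_0(x)$ holds for every finite mirror graph of either type with $x\leqslant\frac12$. It also holds for every exchangeable or radially symmetric copula with $x\leqslant\frac12$. If such a copula attains equality, then $\ell$ takes values $\ell_*,-\ell_*,0$ with probabilities $s,s,1-2s$, and one of the following holds:
\begin{description}
\item[(S)] $0\leqslant s\leqslant0.14$, $\ell_*=1-s$ and $x=4s-6s^2$;
\item[(R)] $0.467\leqslant s\leqslant\frac12$, $\ell_*=s$ and $x=2s^2$.
\end{description}
\end{proposition}

\begin{proof}
\emph{The case $\theta\geqslant\frac12$.} The mean of $\kappa(p,q)\kappa(q,z)\kappa(z,p)$ is $1-2y$. The kernel $\kappa_+$ is even and $\kappa_-$ is odd in each variable. So this mean is the sum of the corresponding means for $\kappa_+$ and $\kappa_-$. It is therefore at most the probability that all or none of the three pairs are simple, which is $1-3\int t(1-t)$. By \eqref{eq:AK},
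\begin{equation}\label{eq:dense}
y\geqslant\tfrac32\bigl(\theta-\theta^{3/2}\bigr)\quad\text{if }\theta\geqslant\tfrac12 .
\end{equation}
The right side is strictly decreasing. Also $1-2x=\iint\kappa_+\leqslant1-\theta$, so $\theta\leqslant2x$. For $x\leqslant\frac12$ this gives $y\geqslant Y_0^R(x)$.

\emph{The case $\theta<\frac12$.} Put $Z=\min\{Y_0^S,\frac1{12}\}$. We claim that $y\geqslant Z(x)$, whatever the value of $x$. By sampling it suffices to consider finite graphs. Where $Y^S_0<\frac1{12}$, its parameter satisfies $\sigma<0.28$ and $x=\sigma(2-\frac32\sigma)\geqslant1.58\sigma$. Hence
\[
0\leqslant\tfrac23Z'(x)\leqslant\min\{0.28,\ x/1.58\}\quad\text{for }x\geqslant0 .
\]
Let $\widetilde Z(x)$ be the average of $Z$ over a short interval with right end $x$. This function is continuously differentiable, is at most $Z$, and satisfies the same bounds.

If the claim fails, some finite graph with $\theta<\frac12$ has $y<\widetilde Z(x)$. Let $G_n$ maximize $\widetilde Z(x)-y$ among the graphs of its type with $2n$ vertices and $\theta\leqslant\frac34$. For large $n$ the maximum is positive. Then $y<\frac1{12}$, and \eqref{eq:dense} forces $\theta<\frac12$. So the constraint on $\theta$ is inactive, and Lemma \ref{lem:var} applies with $2H(e)=3e-1+\widetilde Z(1-e)$. By \eqref{eq:fp}, its part (a) reads
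\[
y(p)=y+\tfrac23\widetilde Z'(x)\bigl(1-d(p)-x\bigr)+o(1).
\]
Lemma \ref{lem:sparse} now gives $y\geqslant Y_0^S(x)\geqslant\widetilde Z(x)$, a contradiction. The inequality is proved.

\emph{Equality.} Let a symmetric copula satisfy $y=Y_0(x)$. We may multiply its measure by $1+\epsilon g$, where $g$ is bounded, invariant and of mean zero, and $|\epsilon|$ is small. The result is a mirror graph of the same type.

We also note that $\varepsilon$ is constant on $K_1\times K_2$ if $K_1,K_2$ are cliques with no edges between them. Indeed, if a point of one clique were southeast of one point of the other clique and northwest of another, then the latter two points would be discordant.

Suppose that $\theta<\frac12$. By \eqref{eq:star} we have $y=Y_0^S(x)<\frac1{12}$. So $y-Y_0^S(x)$ has a local minimum at $\epsilon=0$ for every $g$. Differentiating gives $y(p)=y+\gamma(1-d(p)-x)$ with $\gamma=\frac23Z'(x)$. By Lemma \ref{lem:sparse} the graph consists of three cliques. By the last paragraph and symmetry, the copula is $S(s,1-2s,s)$. As $2s<0.28$, this is case (S).

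Suppose that $\theta\geqslant\frac12$. Then all the estimates of the first case are equalities. In particular $\theta=2x$ and $x\geqslant x_*$, so $b=\sqrt\theta>0.935$. Differentiating \eqref{eq:AK} at $\epsilon=0$ shows that
\[
t(p)^2+2\int|\kappa_-(p,\cdot)|\,t-3b\,t(p)
\]
is constant. Its mean is $0$. Let $K=\{t>0\}$ and $\beta=|K|\geqslant b$. Since $t\leqslant\beta$, we get $t\geqslant3b-2\beta$ on $K$. Using $\int t=b^2$ and $\int t^2=b^3$ we obtain
\[
0\leqslant\int_K(\beta-t)(t-3b+2\beta)=(\beta-b)(2\beta^2-b\beta-2b^2).
\]
The last factor is negative, so $\beta=b$. Thus all pairs in $K$ are simple. All other pairs are double, because $\theta=2x$. Equality in the estimate of $1-2y$ means that no triple in $K$ is counted by $y$. So $K$ consists of two cliques, which are mirror images of each other, and the vertices outside $K$ are adjacent to all vertices. By \eqref{eq:ell} this is case (R) with $s=b/2$.
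\end{proof}

\section{Relations between tau, rho and asymmetry}

A copula with small asymmetry need not have any mirror structure, so the arguments above do not apply to it. The next lemma uses no symmetry of the copulas $C_n$. It involves only the single difference \eqref{eq:c}.

\begin{lemma}\label{lem:local}
Let copulas $C_n$ with $x(C_n)\leqslant\frac12$ converge uniformly to a copula $C$ as in case {\rm(S)} or {\rm(R)} of Proposition \ref{prop:base}. Then $y(C_n)\geqslant Y_{c(C_n)}(x(C_n))$ for all large $n$.
\end{lemma}

\begin{proof}
Measures, integrals and the letters $x,y,c$ refer to $C_n$. Divide $\II^2$ into nine equal cells, and group them into three classes $L_+,L_0,L_-$. We also define an antisymmetric kernel $\varepsilon_0$ which depends only on the classes.

In case (S), $L_+$ is the northwest cell and $L_-$ the southeast cell. We put $\varepsilon_0=1$ on $L_+\times L_0$, $L_+\times L_-$ and $L_0\times L_-$. In case (R), $L_+$ consists of the three cells above the main diagonal and $L_-$ of the three below it. We put $\varepsilon_0=1$ on $L_+\times L_-$. In both cases $L_0$ is the rest of the square, and the values of $\varepsilon_0$ not determined by antisymmetry are $0$.

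Let $a=|L_+|$ and $b=|L_-|$. Expressing these by the values of $C_n$ at the grid points gives $|a-b|=c$ in both cases. Define $\ell_0,x_0,y_0$ by \eqref{eq:ell} with $\varepsilon_0$ in place of $\varepsilon$, and put $\eta=\ell-\ell_0$. The description of $C$ and weak convergence give
\begin{equation}\label{eq:conv}
a,b\to s,\qquad x,x_0\to x(C),\qquad\int\eta^2\to0 .
\end{equation}

The numbers $x_0,y_0$ are those of $S(a,1-a-b,b)$, respectively $R(a,b)$. So $y_0=Y(x_0)$, where $Y$ is $Y_c^S$, respectively $Y^R_c$. By the mean value theorem $Y(x)-Y(x_0)=\lambda(x-x_0)$, where $\lambda\to3s$ in case (S) and $\lambda\to3-9s$ in case (R). It follows from \eqref{eq:ell} that
\begin{equation}\label{eq:flip}
y-Y(x)=y-y_0-\lambda(x-x_0)=\iint w-6\int\eta^2,
\end{equation}
where $w$ is the symmetric kernel
\[
w(p,q)=(3-\lambda)\bigl(|\varepsilon|-|\varepsilon_0|\bigr)-6(\varepsilon-\varepsilon_0)\bigl(\ell_0(p)-\ell_0(q)\bigr).
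\]
Call a pair a \emph{flip} if $\varepsilon\neq\varepsilon_0$. The kernel $w$ vanishes on the other pairs. Since $\eta(p)=\int(\varepsilon-\varepsilon_0)(p,\cdot)$, the flips at $p$ have measure at least $|\eta(p)|$. Put $T(p)=\int w(p,\cdot)$. We claim that for large $n$
\begin{equation}\label{eq:T}
1\leqslant w\leqslant5\ \text{ on flips},\qquad T(p)\geqslant\tfrac{10}3\eta(p)^2\ \text{ for all }p .
\end{equation}
To compute $w$, observe that in both cases $\varepsilon\geqslant0$ on $L_+\times L_0$, $L_+\times L_-$ and $L_0\times L_-$.

In case (S) there are no flips between $L_+$ and $L_-$. On all other flips $w\to3(1-s)\in[2.58,3]$. Moreover $|\eta|\leqslant\frac23+o(1)$. This gives \eqref{eq:T}.

In case (R) we have $w\to9s$ on flips within a class, and $w\to3s$ on flips between classes. As $3s>1.4$, this gives \eqref{eq:T} wherever $|\eta(p)|\leqslant0.4$. That covers $L_0$, where $|\eta|\leqslant\frac13$. Now let $p\in L_+$ and $|\eta(p)|>0.4$. Among the flips of $p$ with other classes, those with $L_0$ increase $\eta(p)$, and $|L_0|<\frac13$. Those with $L_-$ decrease it, and they lie in a single cell, of measure at most $\frac13$. So the flips of $p$ within $L_+$ have measure at least $|\eta(p)|-\frac13\geqslant\frac16|\eta(p)|$. Hence $T(p)\geqslant(4s-o(1))|\eta(p)|$. Since $4s>1.86$ and $|\eta(p)|\leqslant0.54$, we get \eqref{eq:T} again. The class $L_-$ is treated in the same way.

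Let $B=\{|\eta|>\frac1{100}\}$. Then $|B|\leqslant10^4\int_B\eta^2$, which tends to $0$ by \eqref{eq:conv}. Counting only the pairs that meet $B$, we get for large $n$
\[
\iint w\geqslant2\int_BT-5|B|^2\geqslant\frac{13}2\int_B\eta^2 .
\]
The integral of $\eta^2$ outside $B$ is at most $\frac1{100}\int|\eta|\leqslant\frac1{100}\iint w$. Since $\frac{12}{13}+\frac6{100}<1$, the right side of \eqref{eq:flip} is nonnegative.
\end{proof}

For $\tau\in\II$ put
\[
\Psi_m(\tau)=\frac{3\tau-1}2+\max\Bigl\{0,\ Y_m\Bigl(\frac{1-\tau}2\Bigr)\Bigr\}.
\]
This is the expression displayed in the Introduction.

\begin{theorem}\label{th:asym}
There is a constant $m_0>0$ with the following properties.
\begin{description}
\item[(a)] If $\tau(C)\geqslant0$ and $\min\{\mu_\infty(C),\nu_\infty(C)\}\leqslant m_0$, then
\[
\rho(C)\geqslant\Psi_{c(C)}(\tau(C)).
\]
\item[(b)] Let $0\leqslant m\leqslant m_0$ and $\tau\in\II$. The values of Spearman's rho on the copulas with $\tau(C)=\tau$ and $\mu_\infty(C)\leqslant m$ form the interval $[\Psi_m(\tau),-\Phi(-\tau)]$.
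\item[(c)] For the same $m$ and $\tau$, the least value of Spearman's rho on the copulas with $\tau(C)=\tau$ and $\nu_\infty(C)\leqslant m$ is also $\Psi_m(\tau)$.
\end{description}
\end{theorem}

\begin{proof}
Suppose that no $m_0$ satisfies (a). Since always $y\geqslant0$, there are copulas $C_n$ with $x\leqslant\frac12$, $y<Y_c(x)$ and $\min\{\mu_\infty,\nu_\infty\}\to0$. A subsequence converges to a copula which is exchangeable or radially symmetric. By \eqref{eq:c} the limit has $y\leqslant Y_0(x)$. So it attains equality in Proposition \ref{prop:base}, and Lemma \ref{lem:local} gives a contradiction. This proves (a).

The lower bounds in (b) and (c) follow from (a) and \eqref{eq:c}, because $\Psi_m$ is nonincreasing in $m$. We check with Lemma \ref{lem:SR} that they are attained. If $m^2\leqslant\tau\leqslant(1-2m)^2$, then $Y^S_m(x)$ and $Y_m^R(x)$ are the values of $y$ for copulas $S(a,1-a-b,b)$ and $R(a,b)$ with $a-b=m$. Otherwise take $S(a,1-a,0)=R(a,1-a)$ with $1-2a=\sqrt\tau$. This copula has $y=0$, and its asymmetry is at most $\min\{a,1-2a\}\leqslant m$.

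The upper bound in (b) is \eqref{eq:SPT}. The curve $\rho=-\Phi(-\tau)$ is traced by $M$ and by reflections of shuffles $S$. These are ordinal sums of copies of $W$, so they are exchangeable. Let $\rho$ lie in the interval of (b). By continuity, one of these copulas has this value of $\rho$ and Kendall's tau at most $\tau$. Likewise, one of the copulas of the previous paragraph has this value of $\rho$ and Kendall's tau at least $\tau$. All their convex combinations have the same $\rho$ and $\mu_\infty\leqslant m$, and one of them has Kendall's tau equal to $\tau$.
\end{proof}

Solving for $m$ gives a lower bound on asymmetry, the counterpart of the upper bounds in \cite{KKMO}.

\begin{corollary}\label{cor:asym}
Let $0<\tau<1$ and $\Psi_{m_0}(\tau)\leqslant\rho<\Psi_0(\tau)$. Among the copulas with these values of Kendall's tau and Spearman's rho, the least value of $\mu_\infty$ and the least value of $\nu_\infty$ are both equal to the least $m$ with $\Psi_m(\tau)=\rho$.
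\end{corollary}

For example, if $0<\tau<\tau_*$ and $\rho$ is slightly smaller than $\Psi_0(\tau)$, the least asymmetry is
\[
\sqrt{\frac{4(1-\rho)^2}{9(1-\tau)^2}-(1-\tau)} .
\]

\begin{example}\label{ex}
Part {\rm(b)} of Theorem \ref{th:asym} fails for all $m<\frac13$ sufficiently close to $\frac13$.
\end{example}

\begin{proof}
The copula $S(\frac23,\frac13)$ has $x=\frac49$ and $y=0$. In the square of side $2\epsilon$ centered at $P=(\frac13,\frac23)$, move its mass to the decreasing diagonal. The new copula $C$ has $x=\frac49+O(\epsilon^2)$, $y=O(\epsilon^2)$ and $c(C)=\frac13-\epsilon$.

Let a point $(u,v)$ with $u\leqslant v$ be at distance $\delta$ from $P$ in the maximum norm. There $|C-C^t|$ is at most $\frac13-\epsilon+4\delta$. By \cite{KM} it is also at most $\min\{u,v-u,1-v\}\leqslant\frac13-\frac\delta2$. So $\mu_\infty(C)\leqslant m:=\frac13-\frac\epsilon9$.

Both $Y^S_m(x)$ and $Y^R_m(x)$ vanish at $(m,x)=(\frac13,\frac49)$, and both have a negative derivative in $m$ there. Hence $Y_m(x)$ is positive and of order $\epsilon$, so it exceeds $y$ for small $\epsilon$.
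\end{proof}

\section{Relations between tau, rho and radial symmetry}

We now prove that $f\geqslant F(e)$ for all finite graphs of radial type. The next lemma shows that a worst counterexample would contain two almost isolated cliques which are mirror images of each other. We will then remove them.

\begin{lemma}\label{lem:core}
Consider a finite mirror graph of radial type with $f\leqslant\frac{13}{12}e^2$. Let $h\in[\frac e2,e]$ and $\omega\geqslant0$ satisfy
\[
\omega^2\leqslant\tfrac1{12}e^2+(e-h)^2,\qquad D:=h+\omega\leqslant\tfrac13 .
\]
Define $\varphi$ by \eqref{eq:phi}, and suppose that $\varphi(N_p)\leqslant\omega^2$ for all $p$. Then all degrees are at most $D$, and there is a set $K$ with $K\cap K'=\emptyset$ and $|K|\geqslant0.6h$ such that
\[
\varphi(N_q)-\varphi(K)\geqslant0.26\,h\,|N_q\triangle K|\quad\text{for all }q\in K .
\]
\end{lemma}

\begin{proof}
The bound on the degrees follows from $(d(p)-h)^2\leqslant\varphi(N_p)$.

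\emph{Step 1: cores.} The difference $\kappa(p,q)-\kappa(z,p)\kappa(z,q)$ is positive only if $p\sim q$ and exactly one of $p,q$ lies in $N_z$. Hence, for $0\leqslant g\leqslant1$ and every $z$,
\begin{equation}\label{eq:gap}
(\kappa g)(z)^2\geqslant Q(g)-4\cut(N_z)\geqslant Q(g)-2\omega^2+2(d(z)-h)^2 .
\end{equation}
Put $Q_0=2\omega^2+(0.6h)^2$. Call $K$ a \emph{core} if $Q(K)\geqslant Q_0$ and $K=\{\kappa1_K>0\}$. For a core, \eqref{eq:gap} gives $|K|\geqslant|\kappa1_K|\geqslant0.6h$. Since $\sqrt{\alpha^2+2\beta^2}\geqslant|\beta|+|\alpha|/\sqrt2$, it also gives $|\kappa1_K|\geqslant|d-h|+0.42h$. Now $|N_z\triangle K|=d(z)-(\kappa1_K)(z)$, so
\begin{equation}\label{eq:dich}
|N_z\triangle K|\leqslant0.58h\ \text{ if }z\in K,\qquad|N_z\triangle K|\geqslant1.42h\ \text{ if }z\notin K .
\end{equation}

Distinct cores $K_1,K_2$ are disjoint. Indeed, at a vertex of $K_1\triangle K_2$ the functions $\kappa1_{K_1}$ and $\kappa1_{K_2}$ differ by at least $1.2h$, so $|K_1\triangle K_2|\geqslant1.2h$. A common vertex would give $|K_1\triangle K_2|\leqslant1.16h$ by \eqref{eq:dich}.

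At most one core is invariant. Suppose that $K_1$ and $K_2$ both are, and let $z$ have the greatest height in $K_1\cup K_2$. Each of the numbers $(\kappa1_{K_i})(z)=(\kappa_+1_{K_i})(z)$ is zero or has the sign $\zeta(z)$. But $z$ lies in exactly one of the two cores, so these numbers have opposite signs.

\emph{Step 2: if $Q(N_p)\geqslant Q_0$, then $p$ lies in a core $K$ with $Q(K)\geqslant Q(N_p)$.} Let $K=\{\kappa1_{N_p}>0\}$, which contains $p$. Put $g_u=(1-u)1_{N_p}+u1_K$ for $u\in\II$. As long as $\kappa g_u$ keeps its initial sign at every vertex, we have
\[
\frac{d}{du}Q(g_u)=2\langle1_K-1_{N_p},\kappa g_u\rangle\geqslant0 .
\]
Then $Q(g_u)\geqslant Q_0$, and $|\kappa g_u|\geqslant0.6h$ by \eqref{eq:gap}. By continuity no sign ever changes, which proves the claim.

\emph{Step 3: there are at least two cores.} The measure of the nonadjacent pairs in $N_p$ has the same mean as $\cut(N_p)$, since both count induced paths with two edges. So, by \eqref{eq:fp}, the mean of $Q(N_p)$ is
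\begin{equation}\label{eq:mean}
2\int d^2-f\geqslant\tfrac{11}{12}e^2 .
\end{equation}
On the other hand,
\begin{equation}\label{eq:num}
\tfrac23Q_0+\tfrac13D^2<\tfrac{11}{12}e^2 .
\end{equation}
To see this, replace $\omega$ by its upper bound. The left side becomes a convex function of $h$. It is less than $0.892e^2$ at $h=\frac e2$ and less than $0.905e^2$ at $h=e$.

Let $Q_1=\max_pQ(N_p)$. Then $\frac{11}{12}e^2\leqslant Q_1\leqslant D^2$, so $Q_1>Q_0$ by \eqref{eq:num}. Step 2 gives a core $K_1$ with $Q(K_1)\geqslant Q_1$. For $z\in K_1$ we have $|K_1|=2|N_z\cap K_1|-(\kappa1_{K_1})(z)$. By \eqref{eq:gap},
\[
|K_1|\leqslant2d(z)-\sqrt{Q_1-2\omega^2+2(d(z)-h)^2}\leqslant2D-\sqrt{Q_1},
\]
because the middle expression increases with $d(z)\leqslant D$. Suppose that $Q(N_p)<Q_0$ for all $p\notin K_1$. Then the mean of $Q(N_p)$ is at most
\[
Q_0+(2D-\sqrt{Q_1})(Q_1-Q_0)\leqslant Q_0+D(D^2-Q_0)\leqslant\tfrac23Q_0+\tfrac13D^2 .
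\]
Here we used that $(2D-u)(u^2-Q_0)$ increases on $[0,D]$, and that $D\leqslant\frac13$. This contradicts \eqref{eq:mean} and \eqref{eq:num}. So Step 2 gives a second core.

\emph{Step 4.} By Steps 1 and 3 some core $K$ is not invariant. Then $K'$ is a different core, so $K\cap K'=\emptyset$. For $q\in K$ put $\xi=1_{N_q}-1_K$. By \eqref{eq:phi} and \eqref{eq:dich},
\[
\varphi(N_q)-\varphi(K)=2\langle\xi,d-\kappa1_K-h\rangle-Q(\xi)\geqslant0.84h\|\xi\|_1-\|\xi\|_1^2 .
\]
Since $\|\xi\|_1=|N_q\triangle K|\leqslant0.58h$, the lemma follows.
\end{proof}

\begin{proposition}\label{prop:radial}
Every finite mirror graph of radial type satisfies $f\geqslant F(e)$.
\end{proposition}

\begin{proof}
Let $\Delta$ be the supremum of $F(e)-f$ over these graphs, and suppose that $\Delta>0$. By Proposition \ref{prop:base} and \eqref{eq:Raz}, every counterexample has $e\in J_k$ for some $k\geqslant2$. Since $F(e)\leqslant e$, the supremum is already $\Delta$ on a single interval $J_k$, which we fix.

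Let $0<\epsilon<\Delta/6$. By Lemma \ref{lem:F}, smoothing $F$ gives a continuously differentiable $H$ with $|H-F|\leqslant\epsilon$ and $\frac1{2k-1}\leqslant\frac23H'\leqslant\frac1k$ on $J_k$. Let $G_n$ maximize $H(e)-f$ among the graphs of radial type with $2n$ vertices and $e\in J_k$. For large $n$,
\begin{equation}\label{eq:viol}
F(e)-f\geqslant\Delta-3\epsilon>\Delta/2 .
\end{equation}
We have $f\geqslant e^2$, and $F(e)=e^2$ at the ends of $J_k$. So $e$ stays away from these ends, and Lemma \ref{lem:var} applies.

We check the assumptions of Lemma \ref{lem:core} for
\[
h=\tfrac13H'(e),\qquad\omega^2=F(e)-2he+h^2 .
\]
The bounds on $H'$ give $h\in[\frac e2,e]$. Lemma \ref{lem:F} gives the bounds on $f$ and $\omega^2$. Lemma \ref{lem:var}(a) and \eqref{eq:viol} give $\varphi(N_p)\leqslant\omega^2$ for large $n$. If $k\geqslant3$, then $D\leqslant e+e/\sqrt{12}<\frac13$. If $k=2$, then $F'\geqslant\frac12\geqslant2h$ on $J_2$. Hence $F(e)\leqslant\frac19-2h(\frac13-e)$, which says that $\omega\leqslant\frac13-h$.

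Let $K$ be the set given by Lemma \ref{lem:core}. By Lemma \ref{lem:var}(b) we have $|N_q\triangle K|=o(1)$ uniformly for $q\in K$. So, up to a set of pairs of measure $o(1)$, the sets $K$ and $K'$ are isolated cliques. Put $a=|K|$ and $b=1-2a$. Then $0.3e\leqslant a\leqslant\frac13+o(1)$. The remaining vertices form a graph of radial type, so its values satisfy $f_1\geqslant F(e_1)-\Delta$.

Pass to a subsequence along which all these numbers converge. The limits satisfy $e=2a^2+b^2e_1$, and Lemma \ref{lem:closure} gives
\[
f=2a^3+b^3f_1\geqslant F(e)-b^3\Delta .
\]
Since $b\leqslant1-0.3/k$, inequality \eqref{eq:viol} yields $\Delta-3\epsilon\leqslant(1-0.3/k)^3\Delta$. This is false for small $\epsilon$.
\end{proof}

Put $\Psi(\tau)=2F(\frac{1+\tau}2)-1$ for $\tau\in[-1,1]$, with $F$ given by \eqref{eq:Fjl} and \eqref{eq:F}. For $\tau\geqslant0$ this is
\[
\Psi(\tau)=\Psi_0(\tau)=\min\Bigl\{1-\tfrac32(1-\tau)^{3/2},\ \tau-\tfrac49+\tfrac1{18}(1+3\tau)^{3/2}\Bigr\}.
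\]

\begin{theorem}\label{th:radial}
A point $(\tau,\rho)\in[-1,1]^2$ is attained by a radially symmetric copula if and only if
\[
\Psi(\tau)\leqslant\rho\leqslant-\Psi(-\tau).
\]
Every such point is attained by a copula which is also exchangeable.
\end{theorem}

\begin{proof}
The lower bound follows from Proposition \ref{prop:radial} by sampling. The reflection $C(u,v)\mapsto v-C(1-u,v)$ changes the signs of $\tau$ and $\rho$ and preserves radial symmetry. This gives the upper bound.

The reflection also preserves the class of copulas with both symmetries. By Section 3, both boundary curves are attained within this class. A point of the region lies on a horizontal segment with one end on each curve. The convex combinations of the two corresponding copulas keep $\rho$ fixed and cover this segment.
\end{proof}

The theorem gives explicit bounds for arbitrary copulas, which we do not claim to be sharp. Put $\Psi(\tau)=-1$ for $\tau<-1$.

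\begin{corollary}\label{cor:radial}
Every copula satisfies
\[
\Psi(\tau-2\nu_\infty)\leqslant\rho\leqslant-\Psi(-\tau-2\nu_\infty).
\]
If $\tau\geqslant2\mu_\infty$, it also satisfies $\rho\geqslant\Psi(\tau-2\mu_\infty)$.
\end{corollary}

\begin{proof}
The radially symmetric copula $\frac12(C+\widehat C)$ has the same Spearman's rho as $C$. Its Kendall's tau is $\tau(C)-2\int(C-\widehat C)\,dC$, which is within $2\nu_\infty(C)$ of $\tau(C)$. Now use Theorem \ref{th:radial} and the monotonicity of $\Psi$. For the last claim apply Proposition \ref{prop:base} to $\frac12(C+C^t)$.
\end{proof}

\section{Conclusion}

The functions $\Psi$ and $\Phi$ agree when $\frac1{2k+1}\leqslant\frac{1+\tau}2\leqslant\frac1{2k}$ for some $k$. In the interior of every $J_k$ we have $\Psi>\Phi$. For $k=1$ this says that $Y_0>0$ there. For $k\geqslant2$ it follows from the second variation in the proof of Lemma \ref{lem:closure}: without the palindrome condition, a sequence with two smaller entries is not a minimizer. So radial symmetry removes infinitely many pieces from each side of the region \eqref{eq:SPT}. At $\tau_*\approx0.1224$ it raises the least value of Spearman's rho by about $0.083$.

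For $\tau\geqslant0$ and small asymmetry, non-exchangeability and radial asymmetry give the same lower bound. Theorem \ref{th:asym}(a) explains this. In that range the bound depends only on the difference $C(\frac13,\frac23)-C(\frac23,\frac13)$, which both measures control.

We have not determined the whole joint region of $(\mu_\infty,\tau,\rho)$. The best value of $m_0$, the exact least asymmetry for negative $\tau$, and the greatest asymmetry for a given pair $(\tau,\rho)$ are not settled here. Example \ref{ex} shows that new extremal copulas must appear when the asymmetry is large.

\end{document}
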